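\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\one}{\mathbf{1}}
\let\phi=\varphi
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{An ISS Small-Gain Theorem without Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that the Lyapunov functions $V_1,\dots,V_n$ of the subsystems of a network, or non-negative combinations of them, are known to decrease in certain regions of the space of their values, with continuous input margins. We determine exactly when this information guarantees input-to-state stability (ISS) with a gain common to all systems that obey it. No monotonicity is assumed. The condition is that a path allowed by the information can end above its starting point only within a bound set by the input. It is equivalent to the existence of a smooth composite Lyapunov function $W(V_1,\dots,V_n)$ whose gradient is a combination of the given weights. For monotone gains, and for arbitrary continuous gains when $n=2$, it reduces to a robust form of the known condition $\Gamma(s)\not\geq s$. For $n=3$ that condition no longer suffices. For $n=6$ and piecewise linear gains satisfying it, whether all networks with these gains are ISS is undecidable. For networks of internally competing groups we derive an exact pointwise test.
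\end{abstract}

\paragraph{Keywords} Interconnected systems -- input-to-state stability -- small-gain theorem -- non-monotone gains -- vector Lyapunov functions

\paragraph{MSC-classification:} 93D25 (Primary) 93D30, 93A15, 34D20, 03D35 (Secondary)

\section{Introduction}

A Lyapunov function for a large system is usually assembled from Lyapunov functions $V_1,\dots,V_n$ of its parts. In the framework of input-to-state stability (ISS) \cite{Son89}, the information available for this purpose is that $V_i$ decreases in some region $\Omega_i$ of the space of values $s=(V_1,\dots,V_n)$. Small-gain theorems say when such pieces of information add up to stability of the whole.

For two systems the basic results are \cite{JTP94,JMW96}. Dashkovskiy, R\"uffer and Wirth \cite{DRW05} treated $n$ systems by means of a monotone gain operator $\Gamma$ and a robust version of the condition
\begin{equation}\label{eq:old}
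\Gamma(s)\not\geq s\qquad\text{for all }s\in\R^n_+\setminus\{0\}.
\end{equation}
They observed that \eqref{eq:old} makes the regions $\Omega_i=\{s:s_i>\Gamma_i(s)\}$ cover $\R^n_+\setminus\{0\}$, and asked whether such an overlap yields a Lyapunov function for the network \cite[Section~4.4]{DRW05}. For monotone gains expressed through the $V_i$ they gave a construction in \cite{DRW10}. The theory now covers vector Lyapunov functions \cite{KJ11}, integral ISS \cite{IDW12} and infinite networks \cite{MKG21,Kaw25}; see the survey \cite{JL26}. In discrete time there are finite-step conditions which are also necessary \cite{NGGRW18}. For two systems, \cite{AA07} admits subsystems that are not ISS and \cite{SAP15} admits different gains in different regions.

These network theorems all rest on monotonicity: a larger neighbor is always treated as a larger disturbance. Inhibition and competition for a shared resource do not fit this pattern. One can replace such gains by monotone upper bounds, but the loss can grow linearly with the size of the network (Example~\ref{ex:hub}). The same restriction, under the name of quasi-monotonicity, limits the comparison method for vector Lyapunov functions, and it motivated the use of other orderings in \cite{LL77}.

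In this paper we solve the overlap problem for arbitrary regions of decrease. Call a path $c$ in $\R^n_+$ admissible if $c_i$ increases only where $c_i\leq\Gamma_i(c)+\eta(|c|)$, with a margin $\eta\in\Kinf$. The condition which replaces \eqref{eq:old} is that, for some $\eta$,
\begin{equation}\label{eq:new}
c(T)\not> c(0)\qquad\text{for every admissible path }c:[0,T]\to\R^n_+ .
\end{equation}
For every continuous $\Gamma$, this is necessary and sufficient for all networks with Lyapunov gain $\Gamma$ to be ISS with a common gain. It yields one smooth function $W$ such that $W(V_1,\dots,V_n)$ is an ISS-Lyapunov function for all of them. The main theorem is more general. It allows information about weighted sums of the $V_i$, so it also covers passivity-type estimates and differential inequalities that are not quasi-monotone. It identifies the best common gain, apart from its jumps.

We also determine how far a pointwise test can go. A robust form of \eqref{eq:old} is exact for $n=2$ and is insufficient for $n=3$. For $n=6$ no algorithm can replace \eqref{eq:new}, even for homogeneous piecewise linear gains.

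Several ideas are borrowed from other subjects. That absence of recurrence gives a Lyapunov function is Conley's principle \cite{Con78}. It was developed for cone fields in \cite{FS12,BS18} and has a counterpart in the Ville axioms of demand theory \cite{HR79}. The cone field theorems do not give our result. Our cones of admissible directions contain whole lines, so back-and-forth motion makes large regions recurrent, and the function we need must be proper and non-critical there too. We handle this by a closing argument based on the Steinitz lemma. Lemma~\ref{lem:far} adapts the self-covering argument of Karp and Miller \cite{KM69}. The use of Hooper's theorem \cite{Hoo66} for stability problems follows \cite{BBKT01}.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:main} contains the main theorems. In Section~\ref{sec:interp} we compare the path condition with pointwise conditions and prove the undecidability result. Section~\ref{sec:appl} treats networks with competition, and Section~\ref{sec:concl} concludes.

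\section{Problem description}\label{sec:problem}

\paragraph{Notation}
For vectors, $s\geq s'$ and $s>s'$ mean that the inequality holds in every component. We write $|\cdot|$ for the maximum norm, $\|\cdot\|_1$ for the sum norm, $s^+$ for the componentwise positive part, $e_i$ for the unit vectors, and $\one=(1,\dots,1)^T$. Balls are centered at the origin. The set of weights is $\Delta=\{p\in\R^n_+:\|p\|_1=1\}$. The class $\Kinf$ consists of the increasing homeomorphisms of $\R_+$. Smooth means $C^\infty$, up to the boundary if the domain is $\R^n_+$.

We consider systems
\begin{equation}\label{eq:sys}
\dot x=f(x,u),\qquad x\in\R^N,\ u\in\R^L,
\end{equation}
with $f$ continuous, and locally Lipschitz in $x$ uniformly for bounded $u$. Inputs are measurable and essentially bounded. The system is ISS if its solutions exist for all $t\geq0$ and satisfy $|x(t)|\leq\beta(|x(0)|,t)+\gamma(\|u\|_\infty)$ for some $\beta\in\mathcal{KL}$, $\gamma\in\Kinf$. A proper, positive definite $C^1$ function $U$ is an ISS-Lyapunov function if, for some $\chi\in\Kinf$, we have $\nabla U(x)f(x,u)<0$ whenever $x\neq0$ and $|u|\leq\chi(|x|)$. Its existence implies ISS, cf.\ \cite{SW95}.

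\paragraph{Problem statement}
Each system comes with a $C^1$ map $V=(V_1,\dots,V_n):\R^N\to\R^n_+$ such that $|V|$ is proper and positive definite. In a network, $x=(x_1,\dots,x_n)$ and $V_i$ depends only on $x_i$. We put $\dot V(x,u)=DV(x)f(x,u)$.

\begin{definition}
\emph{Decrease data} consist of a non-empty compact set $P\subset\Delta$ and a continuous function $m:P\times\R^n_+\to\R$ with $m(p,s)\leq0$ whenever $p\cdot s=0$. A system \emph{obeys} the data if for all $p\in P$ and all $x,u$
\begin{equation}\label{eq:obey}
m(p,V(x))>|u|\quad\Longrightarrow\quad p\cdot\dot V(x,u)<0 .
\end{equation}
\end{definition}

Thus $m(p,s)$ is the input size that $p\cdot V$ is known to tolerate when $V=s$. The sign restriction reflects that $p\cdot V$ cannot decrease where it vanishes. An input gain of class $\Kinf$ can be absorbed by reparametrizing $u$. There are three standard sources of such data.

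\begin{itemize}
\item A \emph{gain operator} is any continuous map $\Gamma:\R^n_+\to\R^n_+$. With $P=\{e_1,\dots,e_n\}$ and $m(e_i,s)=s_i-\Gamma_i(s)$, condition \eqref{eq:obey} reads
\begin{equation}\label{eq:gain}
V_i(x)>\Gamma_i(V(x))+|u|\quad\Longrightarrow\quad\dot V_i(x,u)<0 .
\end{equation}
Every relatively open set $\Omega_i\subset\{s\in\R^n_+:s_i>0\}$ has the form $\{s_i>\Gamma_i(s)\}$: take $\Gamma_i(s)=s_i-\operatorname{dist}(s,\R^n_+\setminus\Omega_i)$.
\item Let $g$ be continuous, with $g_i(s)\geq0$ if $s_i=0$. The inequality $\dot V\leq g(V)+|u|\one$ gives the data $P=\Delta$, $m(p,s)=-p\cdot g(s)$.
\item If the couplings within a group of subsystems cancel, as they do for passive systems, then information is available about the sum of the $V_i$ over the group. It is recorded by a weight $p$ supported on that group.
\end{itemize}

Our problem is to find all data that guarantee ISS, and to construct a Lyapunov function from them.

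\paragraph{Additional preliminaries}
Fix decrease data. A \emph{path} is a continuous map $c:[0,T]\to\R^n_+$ consisting of finitely many affine pieces, its edges. It is \emph{rising} if $c(T)>c(0)$. For $r\geq0$ it is an \emph{$r$-path} if on each edge
\[
m(p,c(t))>r\quad\Longrightarrow\quad p\cdot\dot c(t)\leq0\qquad(p\in P).
\]
By continuity it does not matter whether the end points of the edge are included. We define the non-decreasing function
\[
\phi_*(r)=\sup\{|c(T)|:\ c\text{ is a rising $r$-path}\}\in[0,\infty],\qquad\sup\emptyset=0 .
\]

Three facts will be used repeatedly. A \emph{descent}, that is, a segment from $s$ to some $s'\leq s$, is always an $r$-path. If $r<r'$, a translate of an $r$-path by a small vector $v\geq0$ is an $r'$-path, because $m$ is uniformly continuous on compact sets. Finally, since $m(p,0)\leq0$, we can fix $\mu\in\Kinf$ with $m(p,s)\leq\mu(|s|)$, and then every path in the ball of radius $R$ is a $\mu(R)$-path.

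\begin{lemma}\label{lem:basic}
Suppose that $\phi_*\leq\phi\in\Kinf$, and let $c$ be an $r$-path.
\begin{enumerate}
\item[(a)] If $c$ is rising, then $|c(t)|\leq\phi(r)$ for all $t$.
\item[(b)] In any case $|c(t)|\leq\phi(\max\{r,\mu(|c(0)|)\})$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Follow $c$ from $c(t)$ to $c(T)$, descend to $c(0)+\delta\one$, and follow $c+\delta\one$ to $c(t)+\delta\one$. Given $r'>r$, this is a rising $r'$-path for small $\delta>0$. Let $r'\downarrow r$.

(b) Go straight from $0$ to $c(0)+\delta\one$ and follow $c+\delta\one$ to $c(t)+\delta\one$. Given $r'>\max\{r,\mu(|c(0)|)\}$, this is a rising $r'$-path for small $\delta>0$. Conclude as before.
\end{proof}

Let $K_r(s)\subset\R^n_+$ be the convex cone generated by $\{p\in P:m(p,s)\geq r\}$, with $K_r(s)=\{0\}$ if this set is empty. The cone is closed, since it is generated by a compact subset of $\Delta$.

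We shall use the Steinitz lemma in the form proved in \cite{GS80}: for any norm on $\R^n$, finitely many vectors of norm at most $\varepsilon$ with sum zero can be ordered so that all partial sums have norm at most $n\varepsilon$.

\section{Main results}\label{sec:main}

We first treat general decrease data. In Subsection~\ref{sub:gain} we derive the form \eqref{eq:new} for gain operators.

\subsection{General decrease data}

\begin{theorem}[small-gain theorem without monotonicity]\label{thm:main}
For any decrease data the following are equivalent.
\begin{enumerate}
\item[(i)] There is $\phi\in\Kinf$ such that for every $r\geq0$ and every $r$-path $c$
\begin{equation}\label{eq:SG}
c(T)>c(0)\quad\Longrightarrow\quad|c(T)|\leq\phi(r).\tag{SG}
\end{equation}
\item[(ii)] There are a smooth, proper, positive definite function $W:\R^n_+\to\R_+$ and $\eta\in\Kinf$ with
\[
0\neq\nabla W(s)\in K_{\eta(|s|)}(s)\qquad\text{for all }s\neq0 .
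\]
\item[(iii)] Every system obeying the data is ISS, and there is one $\gamma\in\Kinf$ such that all solutions of all these systems satisfy $\limsup_{t\to\infty}|V(x(t))|\leq\gamma(\|u\|_\infty)$.
\end{enumerate}
In this case $W\circ V$ is an ISS-Lyapunov function for every system obeying the data. Moreover, let $\gamma_*(r)$ be the supremum of $\limsup_{t\to\infty}|V(x(t))|$ over these systems and their solutions with $\|u\|_\infty\leq r$. Then
\begin{equation}\label{eq:sharp}
\phi_*(r)\leq\gamma_*(r')\quad\text{and}\quad\gamma_*(r)\leq\phi_*(r')\qquad\text{for }0\leq r<r' .
\end{equation}
\end{theorem}

\begin{remark}
Condition (SG) does not mention time, and it places no restriction on paths that merely return to their starting point. By \eqref{eq:sharp}, the best common gain equals $\phi_*$ at every $r>0$ where $\phi_*$ is continuous. The proof shows that in (iii) it suffices to consider smooth networks of $n$ scalar subsystems with $V_i=x_i^2$.
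\end{remark}

The central step is to construct a function that is compatible with the data everywhere and is non-critical at one prescribed point.

\begin{lemma}\label{lem:local}
Assume (SG). Let $0<r<r'$, let $q\in\R^n_+$ satisfy $|q|>\phi_*(r')$, and put $R=\phi(\max\{r',\mu(2|q|)\})$. Then there is a smooth $\psi:\R^n_+\to[0,1]$ such that
\[
\nabla\psi(q)\neq0,\qquad\nabla\psi(s)\in K_r(s)\quad\text{for all }s,
\]
and such that $\psi(s)=0$ if $\mu(|s|)<r$, and $\psi(s)=1$ if $|s|\geq R$.
\end{lemma}

\begin{proof}
Put $r_1=(r+r')/2$. Choose $\delta\in(0,|q|]$ so small that for $p\in P$ and $s,s'\in\R^n_+$
\begin{equation}\label{eq:mod}
|s|\leq R,\ \ |s-s'|\leq(4n+1)\delta\quad\Longrightarrow\quad|m(p,s)-m(p,s')|<(r'-r)/2 .
\end{equation}
Let $Q=q+[0,\delta]^n$. By Lemma~\ref{lem:basic}(b), every $r_1$-path starting in $Q$ stays in the ball of radius $R$. Let $Z$ be the set of displacements $c(T)-c(0)$ of the $r_1$-paths that start and end in $Q$. These paths may leave $Q$ in between. We have $0\in Z$ and $|d|\leq\delta$ for $d\in Z$.

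\emph{Step 1: The convex hull of $Z$ contains no vector $>0$.}
Suppose it does. We may take the coefficients rational. Hence there are such paths $c_1,\dots,c_k$, not necessarily distinct, whose displacements $d_1,\dots,d_k$ have mean $\bar d>0$. The vectors $d_j-\bar d$ sum to zero and have norm at most $2\delta$. By the Steinitz lemma we may order them so that $E_j=\sum_{l\leq j}(d_l-\bar d)$ satisfies $|E_j|\leq2n\delta$. Put
\[
b_j=q+(2n+1)\delta\one+E_j,\qquad j=0,\dots,k ,
\]
so that $b_j\geq q$ and $b_k=b_0$.

Translate $c_j$ so that it starts at $b_{j-1}$. The entries of the translation vector lie in $[0,(4n+1)\delta]$, so by \eqref{eq:mod} the translate is an $r'$-path. It ends at $b_{j-1}+d_j=b_j+\bar d$, from where we can descend to $b_j$. Joining these pieces and omitting the last descent gives an $r'$-path from $b_0$ to $b_0+\bar d$. It is rising and ends above $q$. This contradicts $|q|>\phi_*(r')$.

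\emph{Step 2: An invariant set whose boundary is flat in $Q$.}
Separating the convex hull of $Z$ from the open positive orthant, we find $\ell\in\Delta$ with $\ell\cdot d\leq0$ for all $d\in Z$. Let
\[
H=\{s\in Q:\ \ell\cdot(s-q-\tfrac\delta2\one)\leq0\},
\]
and let $D$ be the set of end points of $r_1$-paths starting in $H$. The choice of $\ell$ gives $D\cap Q=H$. The set $D$ lies in the ball of radius $R$, and no $r_1$-path leaves it. In particular $D$ is a lower set in $\R^n_+$, and hence Lebesgue measurable.

\emph{Step 3: Smoothing.}
Take a smooth $\kappa\geq0$ of integral one, compactly supported in $(0,\delta)^n$ and positive at $\frac\delta2\one$. With $1_D$ the indicator function of $D$, put
\[
\psi(s)=1-\int1_D(s+y)\,\kappa(y)\,dy .
\]
This function is smooth on $\R^n$, and each of its derivatives is bounded. For $s$ near $q$ the integral involves only $D\cap Q=H$. So the derivative of $\psi$ at $q$ in the direction $\ell$ is a positive multiple of the integral of $\kappa$ over a hyperplane through $\frac\delta2\one$. Thus $\nabla\psi(q)\neq0$. For $s\in\R^n_+$ we have $\psi(s)=1$ if $|s|\geq R$, and $\nabla\psi(s)=0$ if $|s|>R$.

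Now let $s\in\R^n_+$ with $|s|\leq R$, and let $z$ satisfy $p\cdot z\leq0$ for all $p\in K_r(s)$. For all small $t>0$ and all $y\in\operatorname{supp}\kappa$, the segment from $s+y$ to $s+y+tz$ lies in $s+(0,\delta)^n$. If $m(p,\cdot)>r_1$ somewhere on it, then $m(p,s)>r$ by \eqref{eq:mod}, and so $p\cdot z\leq0$. The segment is therefore an $r_1$-path, and $1_D(s+y+tz)\geq1_D(s+y)$. It follows that $\nabla\psi(s)\cdot z\leq0$. By the bipolar theorem, $\nabla\psi(s)\in K_r(s)$.

In particular $\psi$ is non-decreasing on $\R^n_+$. It is not constant there, so $\psi(0)<1$. It is constant on $\{\mu(|s|)<r\}$, where $K_r(s)=\{0\}$. Replacing $\psi$ by $(\psi-\psi(0))/(1-\psi(0))$ finishes the proof.
\end{proof}

For necessity we turn rising paths into periodic solutions.

\begin{lemma}\label{lem:real}
Let $0\leq r<r'$. Consider a finite or countable family of rising $r$-paths, only finitely many of which meet any given ball. Then there is a smooth network of $n$ scalar subsystems, with $V_i=x_i^2$ and a scalar input, that obeys the data and has the following property. For each path $c$ of the family there is a periodic solution with $\|u\|_\infty\leq r'$ and $\max_t|V(x(t))|\geq|c(T)|$.
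\end{lemma}

\begin{proof}
Fix $r_1\in(r,r')$. Extend a path $c$ of the family by the descent to $c(0)+\delta\one$, where $\delta>0$ is small, and parametrize the result over $[0,1]$. Then $\tilde c(t)=c(t)+(2-t)\delta\one$ is a closed path in the open orthant that passes above the original end point. For small $\delta$, the inequality $m(p,\tilde c(t))\geq r_1$ implies $m(p,c(t))>r$, and hence $p\cdot\dot{\tilde c}(t)\leq-\delta$.

Enumerate the edges $E_j$ of all these closed paths, with velocities $z_j$. Only finitely many meet any ball. By compactness, $E_j$ has an open neighborhood $O_j$, with closure in the open orthant and within distance one of $E_j$, on which $m(p,s)\geq r_1$ implies $p\cdot z_j<0$. Choose disjoint open intervals $I_j\subset(r_1,r')$ and points $u_j\in I_j$. Let $\chi_j$ be smooth with values in $[0,1]$, supported in $O_j\times I_j$ and equal to one on $E_j\times\{u_j\}$. Define
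\[
F(s,u)=\sum_j\chi_j(s,u)z_j-\Big(1-\sum_j\chi_j(s,u)\Big)s,\qquad
\dot x_i=\frac{F_i(x_1^2,\dots,x_n^2,u)}{2x_i}.
\]
The sums are locally finite. Near $\{x_i=0\}$ the $i$th equation is $\dot x_i=-x_i/2$, so the system is smooth, and $\dot V=F(V,u)$.

If $m(p,s)>|u|$, then $p\cdot s>0$, and $p\cdot z_j<0$ whenever $\chi_j(s,u)\neq0$. At most one $\chi_j(s,u)$ is non-zero, so \eqref{eq:obey} holds. Switching the input through the appropriate values $u_j$ drives $V(x)$ around any of the closed paths.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i)$\Rightarrow$(ii). For $q\neq0$ apply Lemma~\ref{lem:local} with $r'=\phi^{-1}(|q|/2)$ and $r=r_q:=r'/2$, and call the result $\psi_q$. The radius in that lemma is $R=\varrho(|q|)$, for a function $\varrho\in\Kinf$. Put
\[
\eta(t)=\tfrac12\phi^{-1}\big(\tfrac12\varrho^{-1}(t)\big).
\]
If $\nabla\psi_q(s)\neq0$, then $|s|\leq\varrho(|q|)$, and so $r_q\geq\eta(|s|)$. Hence $\nabla\psi_q(s)\in K_{\eta(|s|)}(s)$ for all $q$ and $s$.

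For each $j\in\mathbb Z$, cover the compact shell $2^j\leq|s|\leq2^{j+1}$ by finitely many sets $\{\nabla\psi_q\neq0\}$ with $q$ in that shell. Let $W=\sum w_q\psi_q$, summed over all the chosen points. For $|q|\geq1$ take $w_q=1$. This part of the sum is locally finite, because $\psi_q$ vanishes on $\{\mu(|s|)<r_q\}$ and $r_q\to\infty$. For $|q|<1$ take $w_q>0$ so small that this part converges uniformly together with each of its derivatives.

Then $W$ is smooth and $W(0)=0$. For $s\neq0$ we have $\psi_q(s)=1$ for all small $q$, so $W(s)>0$. Each of the infinitely many terms with $|q|\geq1$ equals one outside some ball, so $W$ is proper. The gradients of the terms lie in the closed convex cone $K_{\eta(|s|)}(s)\subset\R^n_+$, and for $s\neq0$ at least one of them is non-zero. This proves (ii).

(ii)$\Rightarrow$(iii). Let $U=W\circ V$. If $x\neq0$ and $|u|\leq\frac12\eta(|V(x)|)$, then $\nabla W(V(x))$ is a non-zero, non-negative combination of weights $p\in P$ with $m(p,V(x))>|u|$. By \eqref{eq:obey}, $\nabla U(x)f(x,u)<0$. So $U$ is an ISS-Lyapunov function. The decrease is uniform on compact sets of such pairs $(x,u)$, which gives
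\[
\limsup_{t\to\infty}W(V(x(t)))\leq\max\{W(s):\eta(|s|)\leq2\|u\|_\infty\}.
\]
This bound depends only on $W$ and $\eta$, and it provides $\gamma$.

(iii)$\Rightarrow$(i). Lemma~\ref{lem:real}, applied to one path at a time, gives the first inequality in \eqref{eq:sharp}. Hence $\phi_*(r)\leq\gamma(r')$ for all $r'>r$, and $\phi_*\leq\gamma$.

It remains to prove the second inequality in \eqref{eq:sharp}. Let $\|u\|_\infty\leq r<r_0<r'$. The solution $x$ is bounded. Suppose that $V(x(t))$ has a limit point $q$, as $t\to\infty$, with $|q|>\phi_*(r')$. Take $\psi$ from Lemma~\ref{lem:local} for the levels $r_0<r'$. Then $\psi(V(x(t)))$ is non-increasing. By compactness, its derivative is at most a negative constant while $V(x(t))$ lies in a small closed neighborhood of $q$. Since $V(x(t))$ has bounded speed, it spends infinite time there. This contradicts $\psi\geq0$.
\end{proof}

\subsection{Gain operators}\label{sub:gain}

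For a continuous map $G:\R^n_+\to\R^n_+$, a \emph{$G$-path} is a path on which each $c_i$ increases only where $c_i\leq G_i(c)$. For the data of a gain operator $\Gamma$, the $r$-paths are exactly the $(\Gamma+r\one)$-paths. We write
\[
\Gamma_\eta(s)=\Gamma(s)+\eta(|s|)\one .
\]
We call $\Gamma$ homogeneous if $\Gamma(\lambda s)=\lambda\Gamma(s)$ for $\lambda\geq0$.

\begin{theorem}\label{thm:gain}
For the data of a gain operator $\Gamma$, the statements of Theorem~\ref{thm:main} are equivalent to:
\begin{enumerate}
\item[(iv)] There is $\eta\in\Kinf$ such that no $\Gamma_\eta$-path is rising.
\end{enumerate}
If $\Gamma$ is homogeneous, they are also equivalent to:
\begin{enumerate}
\item[(v)] Every network satisfying \eqref{eq:gain} is ISS.
\end{enumerate}
\end{theorem}

For these data, statement (ii) says that $\nabla W\geq0$ vanishes at most at the origin, and that $\partial_iW(s)>0$ only where $s_i\geq\Gamma_i(s)+\eta(|s|)$. So $W$ reacts to $V_i$ only where $V_i$ is known to decrease.

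Condition (iv) contains no boundedness assumption. The next lemma shows why escape to infinity is nevertheless excluded.

\begin{lemma}\label{lem:far}
For the data of a gain operator, suppose that $\phi_*(r)=\infty$. Then there is $r'$ such that rising $r'$-paths exist outside every ball.
\end{lemma}

\begin{proof}
If $r'=r$ does not work, then all rising $r$-paths meet some ball, of radius $R$ say. So for every integer $N>R$ there is an $r$-path $c^N$ from this ball to a point of norm greater than $N$. For integers $k\in(R,N]$ let $q^{k,N}$ be the last point of norm $k$ on $c^N$. These points are visited in the order of $k$, and after $q^{k,N}$ the norm stays above $k$.

Along a diagonal subsequence of the $N$ we have $q^{k,N}\to q^k$ for every $k$. Choose an infinite set of indices $k$, a set $I\subset\{1,\dots,n\}$ and $C>0$ such that along these indices $q^k_i\to\infty$ for $i\in I$, and $q^k_i<C$ for $i\notin I$.

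Given such an index $k$, choose a later one $l$ with $q^l_i>q^k_i$ for all $i\in I$. For large $N$ in the subsequence, these strict inequalities and the bounds by $C$ also hold for $q^{k,N}$ and $q^{l,N}$. Follow $c^N$ from $q^{k,N}$ to $q^{l,N}$, and then raise the entries outside $I$ to $C$. Since $\Gamma\geq0$, this is a rising $\max\{r,C\}$-path. All its points have norm at least $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gain}]
Assume (SG) and put $\eta(t)=\phi^{-1}(t/2)$. A rising $\Gamma_\eta$-path with largest norm $R>0$ is an $\eta(R)$-path. Lemma~\ref{lem:basic}(a) would give $R\leq R/2$. So (iv) holds.

Assume (iv). An $r$-path contained in $\{|s|\geq\eta^{-1}(r)\}$ is a $\Gamma_\eta$-path and hence is not rising. By Lemma~\ref{lem:far}, $\phi_*$ is finite everywhere. Given $\varepsilon>0$, choose $r>0$ with $\eta^{-1}(r)<\min\{\varepsilon,\eta(\varepsilon)\}$. Suppose that a rising $r$-path ends at a point of norm at least $\varepsilon$. It has a last point $s$ of norm $\eta^{-1}(r)$, and from $s$ on it is a $\Gamma_\eta$-path. At its end, raise every entry smaller than $\eta(\varepsilon)$ to $\eta(\varepsilon)$. The result is a $\Gamma_\eta$-path from $s$ to a point $>s$, which is impossible. Thus $\phi_*(r)\leq\varepsilon$. So $\phi_*$ is finite, non-decreasing and tends to zero at zero, and it has a majorant in $\Kinf$.

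Clearly (iii) implies (v). If $\Gamma$ is homogeneous, scaling gives $\phi_*(r)=r\phi_*(1)$ for $r>0$. So if (SG) fails, then $\phi_*(1)=\infty$. Lemmas~\ref{lem:far} and~\ref{lem:real} now give a single network with arbitrarily large periodic solutions under inputs with a common bound. This network is not ISS.
\end{proof}

\section{Interpretation of the path condition}\label{sec:interp}

We first compare (SG) with the overlap condition. Then we apply it to differential inequalities, and finally we show that it cannot be decided by an algorithm.

\subsection{Connections to known results}

The robust form of the overlap condition \eqref{eq:old} is
\begin{equation}\label{eq:O}
\text{there is $\eta\in\Kinf$ with}\quad\Gamma_\eta(s)\not\geq s\quad\text{for all }s\in\R^n_+\setminus\{0\}.\tag{O}
\end{equation}
For monotone $\Gamma$ this is equivalent to the uniform small-gain condition of \cite{MKG21}. It holds whenever there is $\phi\in\Kinf$ with
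\begin{equation}\label{eq:mbi}
s\leq\Gamma(s)+r\one\quad\Longrightarrow\quad|s|\leq\phi(r),
\end{equation}
as one sees by taking $\eta(t)=\phi^{-1}(t/2)$. For homogeneous $\Gamma$, compactness shows that (O) is equivalent to \eqref{eq:old}.

Condition (SG) always implies \eqref{eq:mbi}, and hence (O). Indeed, if $s\leq\Gamma(s)+r\one$ and $r'>r$, then a short segment from $s$ in the direction $\one$ is a rising $r'$-path.

\begin{proposition}\label{prop:point}
For a gain operator $\Gamma$, conditions (SG) and (O) are equivalent in each of the following cases:
\begin{enumerate}
\item[(a)] each $\Gamma_i$ is non-decreasing in $s_j$ for all $j\neq i$;
\item[(b)] $n=2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\eta$ be as in (O). We verify (iv).

(a) Suppose that $c$ is a rising $\Gamma_\eta$-path, and put $M_i=\max_tc_i(t)>c_i(0)$. At the first time $t_i$ with $c_i(t_i)=M_i$, the entry $c_i$ has just been increasing. Since $c(t_i)\leq M$, with equality in entry $i$,
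\[
M_i\leq(\Gamma_\eta)_i(c(t_i))\leq(\Gamma_\eta)_i(M).
\]
Thus $0\neq M\leq\Gamma_\eta(M)$, contrary to (O).

(b) Suppose that there is a rising $\Gamma_{\eta/2}$-path. It avoids the origin, since the points of an edge leaving the origin would violate (O). Cut it into short pieces. On each piece, first raise the increasing entries one at a time, and then lower the others. If the pieces are short enough, this gives a rising $\Gamma_\eta$-path made of descents and of ascents parallel to the axes. Take such a path with the least number of ascents.

Both directions of ascent occur. By symmetry we may assume that an ascent from $(a,y)$ to $(b,y)$ is followed, after descents only, by an ascent from $(x,v)$ to $(x,w)$. Then $x\leq b$ and $v\leq y$. If $x\leq a$, we can omit the first ascent and descend from $(a,y)$ to $(x,v)$. If $w\leq y$, we can omit the second and descend from $(b,y)$ to $(x,w)$. By minimality, $a<x\leq b$ and $v\leq y<w$. So $s=(x,y)\neq0$ lies on both ascents and satisfies $s\leq\Gamma_\eta(s)$, contrary to (O).
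\end{proof}

For additive monotone gains, the condition $\Gamma\circ D\not\geq\mathrm{id}$ of \cite{DRW05} implies \eqref{eq:mbi} by \cite[Lemma~6]{DRW05}. Part (a) therefore recovers the Lyapunov small-gain theorem for such gains \cite{DRW10}, with a smooth $W$ in place of a rescaled maximum. Part (b) is a relative of the planar theorem in \cite{AA07}. It is also analogous to Rose's theorem that two-point tests of revealed preference suffice for two commodities \cite{Ros58}. Example~\ref{ex:hub} shows that it does not extend to $n=3$.

\subsection{Differential inequalities}

If $g$ is not quasi-monotone, solutions of $\dot s\leq g(s)$ need not stay below those of $\dot s=g(s)$. The following criterion takes the place of the comparison principle.

\begin{corollary}\label{cor:diff}
Let $g:\R^n_+\to\R^n$ be continuous, with $g_i(s)\geq0$ if $s_i=0$. The following are equivalent.
\begin{enumerate}
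\item[(a)] There is $\phi\in\Kinf$ such that, for all $r\geq0$, every absolutely continuous solution of $\dot s\leq g(s)+r\one$ in $\R^n_+$ with $s(T)>s(0)$ satisfies $|s(T)|\leq\phi(r)$.
\item[(b)] There are a smooth, proper, positive definite $W$ and $\eta\in\Kinf$ such that for $s\neq0$
\[
0\neq\nabla W(s)\geq0,\qquad\nabla W(s)\cdot g(s)\leq-\eta(|s|)\,\|\nabla W(s)\|_1 .
\]
\end{enumerate}
In this case every system with $\dot V\leq g(V)+|u|\one$ is ISS.
\end{corollary}

\begin{proof}
For the data $P=\Delta$, $m(p,s)=-p\cdot g(s)$, statement (b) is (ii) of Theorem~\ref{thm:main}. So for (a)$\Rightarrow$(b) it suffices to verify (SG).

Let $c:[0,1]\to\R^n_+$ be a rising $r$-path and let $r'>r$. For small $\delta>0$ the path $c(t)+(1-t)\delta\one$ is rising. Also, at any of its points $s$, on an edge with velocity $z$, no $p\in\Delta$ satisfies both $p\cdot(g(s)+r'\one)\leq0$ and $p\cdot z\geq0$. By separation, some convex combination of $g(s)+r'\one$ and $-z$ is $>0$, and we may take both coefficients positive. Hence $\lambda z<g(s)+r'\one$ for some $\lambda>0$, and the same $\lambda$ works near $s$. After subdividing the edges and changing their speeds, the path solves $\dot s\leq g(s)+r'\one$. Thus $|c(1)|\leq\phi(r')$, and (SG) follows.

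Conversely, assume (b). Along a solution as in (a), $W$ does not increase while $\eta(|s|)\geq r$. But $W(s(T))>W(s(0))$. So the solution meets the ball $\{\eta(|s|)\leq r\}$, and $W(s(T))$ is at most the maximum of $W$ on that ball. This gives (a). The last assertion follows from Theorem~\ref{thm:main}.
\end{proof}

\subsection{Algorithmic interpretation}

By a piecewise linear gain operator we mean one given by an expression built from rational linear forms using sums, rational multiples and maxima. Such an operator is homogeneous, and (O) can be decided for it by solving finitely many linear programs.

\begin{theorem}\label{thm:undec}
Consider piecewise linear gain operators $\Gamma:\R^6_+\to\R^6_+$ that satisfy (O) and in which $\Gamma_i$ does not depend on $s_i$. No algorithm decides for these operators whether every network satisfying \eqref{eq:gain} is ISS.
\end{theorem}

\begin{proof}
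A Turing machine is \emph{immortal} if it runs forever from some state and some infinite tape content. Hooper \cite{Hoo66} proved that immortality is undecidable. Given a machine, we construct $\Gamma$ so that (SG) holds if and only if the machine is not immortal. Theorem~\ref{thm:gain} then gives the claim. We first add a step counter modulo $3$ to the state, which does not affect immortality.

\emph{Step 1: A planar model of the machine.}
We use a standard encoding, cf.\ \cite{BBKT01}. For a tape symbol $a\in\{0,\dots,k-1\}$ put $\pi_a(x)=(x+2a)/(2k)$. The intervals $I_a=\pi_a([0,1])$ are disjoint. Give each state its own copy of $[0,1]^2$. Place these squares disjointly, by rational affine maps, in the relative interior of the triangle $\Sigma=\{X\in\R^3_+:\|X\|_1=1\}$.

The rectangle $I_a\times I_b$ in the square of a state represents the scanned symbol $b$ with left neighbor $a$. Suppose that the machine does not halt there and writes $b'$. Let $\tau$ map $(x,y)$ to
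\[
\big(\pi_{b'}x,\ \pi_b^{-1}y\big)\qquad\text{or}\qquad\big(\pi_a^{-1}x,\ \pi_a\pi_{b'}\pi_b^{-1}y\big)
\]
in the square of the next state, according as the head moves right or left. So $\tau$ is defined on a union $S$ of disjoint closed rectangles $S_j$ and is affine on each.

Encoding a half tape $a_1a_2\dots$ by $\lim_l\pi_{a_1}\cdots\pi_{a_l}(0)$ turns an infinite run into an infinite orbit in $S$. Conversely, assign to each $x\in[0,1]$ a word by the rules $\omega(\pi_ax)=a\,\omega(x)$ and $\omega(x)=000\dots$ for $x\notin\bigcup_aI_a$. This turns an infinite orbit into an infinite run. Hence $\tau$ has an infinite orbit in $S$ exactly when the machine is immortal. Because of the counter, $\tau^2$ has no fixed point.

\emph{Step 2: The gain operator.}
Let $L_j$ be the linear map of $\R^3$ that agrees with $\tau$ on $S_j$. It preserves the sum of the entries. Describe $S_j$ within $\Sigma$ by the non-positivity of four linear forms, and let $d_j$ be the maximum of these forms and zero. Put
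\[
F(X)=\sum_j\big(L_jX-Kd_j(X)\one\big)^+ .
\]
For a large integer $K$ the terms are non-zero on pairwise disjoint subsets of $\Sigma$, and $L_jX>0$ on the $j$th subset. Such a $K$ can be found effectively, since both properties can be checked by linear programming. Then $F$ is homogeneous, $F=\tau$ on $S$, and $\|F(X)\|_1<1$ on $\Sigma\setminus S$.

For $X,Y\in\R^3_+$ define
\[
G_i(X,Y)=\Big(F_i(X)-2\sum_{j\neq i}\big(Y_j-F_j(X)\big)^+\Big)^+,\qquad
\Gamma(X,Y)=\big(G(Y,X),\,G(X,Y)\big).
\]
No component of $\Gamma$ depends on its own variable. Write $X\to_\rho Y$ if
\begin{equation}\label{eq:arrow}
\|Y\|_1+\|(Y-F(X))^+\|_1\leq\|F(X)\|_1+\rho .
\end{equation}
If $X\to_0Y$, then $\|Y\|_1\leq\|X\|_1$. If in addition both norms equal one, then $X\in S$ and $Y=\tau(X)$. We claim that for $r\geq0$
\begin{equation}\label{eq:step}
r<Y_i\leq G_i(X,Y)+r\ \text{ for some }i\quad\Longrightarrow\quad X\to_{2r}Y .
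\end{equation}
Put $v=Y-F(X)$. Since $G_i(X,Y)>0$, the hypothesis gives $v_i+2\sum_{j\neq i}v_j^+\leq r$, and in particular $v_i^+\leq r$. Hence $\sum_j(v_j+v_j^+)\leq2r$, which is the claim.

Suppose that $0\neq(X,Y)\leq\Gamma(X,Y)$. By \eqref{eq:step}, and trivially for a zero block, $X\to_0Y\to_0X$. After scaling, $X$ is then a fixed point of $\tau^2$, which is impossible. So $\Gamma$ satisfies \eqref{eq:old}, and hence (O).

\emph{Step 3: If the machine is immortal, (SG) fails.}
Let $Z_0,Z_1,\dots$ be an orbit in $S$. With $X$ fixed, raising $Y$ from $0$ to $F(X)+\delta\one$ along a segment is a $5\delta$-path for every $\delta\geq0$. The same holds with the blocks exchanged. So the successive points
\[
(Z_j,0),\ (Z_j,Z_{j+1}),\ (0,Z_{j+1}),\ (Z_{j+2},Z_{j+1}),\ (Z_{j+2},0),\ \dots
\]
are joined by $0$-paths. Given $\delta>0$, compactness provides even indices $j<l$ with $Z_l+\delta\one>Z_j$. We obtain a rising $5\delta$-path from $(Z_j,0)$ to $(Z_l+\delta\one,Z_{l-1})$. Thus $\phi_*(5\delta)\geq1/3$ for every $\delta>0$.

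\emph{Step 4: If the machine is not immortal, (SG) holds.}
By compactness there is $N$ such that no orbit has $N$ consecutive points in $S$. There is then $\rho>0$ for which no chain
\begin{equation}\label{eq:chain}
Z_0\to_\rho Z_1\to_\rho\dots\to_\rho Z_N,\qquad\|Z_j\|_1\leq1=\|Z_N\|_1,
\end{equation}
exists. Otherwise a limit would give such a chain with $\rho=0$. All its norms would equal one, and $Z_0,\dots,Z_{N-1}$ would be an orbit in $S$.

Take a rising $r$-path, close it by a descent, and extend it periodically to a function $(X(t),Y(t))$ on $\R$. No entry is constant. We show that for each $t$ there is a vector $Z$, equal to $0$ or to a value of $X$, with $Z\to_{8r}Y(t)$.

If $Y(t)\leq r\one$, take $Z=0$. Otherwise, in every period some entry of $Y$ increases while it exceeds $r$. Let $t'$ be the supremum of the times before $t$ at which this happens. By \eqref{eq:step} and continuity, $X(t')\to_{2r}Y(t')$. By the choice of $t'$ we have $Y(t)\leq Y(t')+r\one$. The left side of \eqref{eq:arrow} is non-decreasing in $Y$, and it grows by at most $6r$ when $r\one$ is added. So $X(t')\to_{8r}Y(t)$.

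The same holds with the blocks exchanged, and $0\to_{8r}0$. Let $M>0$ be the largest sum norm of a block along the path. Going back $N$ steps from a block value of norm $M$, and dividing by $M$, gives a chain \eqref{eq:chain} with parameter $8r/M$. Hence $8r/M>\rho$, and $\phi_*(r)\leq8r/\rho$.
\end{proof}

\begin{remark}
For these operators there is no fixed $k$ such that it suffices to test (SG) on paths with at most $k$ edges. The boundedness of the end points of such rising $1$-paths is a first-order statement over the reals, so it is decidable by Tarski's theorem.
\end{remark}

\subsection{Summary of the interpretations}

For continuous gain operators the results of this paper fit together as follows.
\[
\begin{array}{c}
\text{ISS with a common gain}\iff\text{a function $W$ as in (ii)}\iff\text{no rising $\Gamma_\eta$-path}\\[1ex]
\Downarrow\\[1ex]
\text{robust overlap (O)}
\end{array}
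\]
The vertical implication can be reversed for monotone gains and for $n=2$. It cannot be reversed for $n=3$. For $n=6$ the upper line is undecidable even when the lower one holds.

\section{Application to networks with competition}\label{sec:appl}

In spite of Theorem~\ref{thm:undec}, the path condition can be evaluated exactly for structured networks. We consider groups of subsystems that inhibit each other within a group and excite the other groups through one output per group.

Partition $\{1,\dots,n\}$ into groups. For each group $B$ let $h_B:\R^B_+\to\R_+$ be continuous, non-decreasing, proper and positive definite. Put $h(s)=(h_B(s_B))_B$, where $s_B=(s_i)_{i\in B}$. Assume that
\begin{equation}\label{eq:comp}
\Gamma_i(s)=G_i(h(s),s_B)\qquad\text{for }i\in B .
\end{equation}
Here $G_i(y,z)\geq0$ is continuous, non-decreasing in $y$, non-increasing in $z$, and independent of $y_B$ and $z_i$.

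Given a total order $\prec$ on $B$ and $z\in\R^B_+$, let $z^{\prec i}$ keep the entries $z_j$ with $j\prec i$ and have zeros elsewhere. Call $z$ \emph{feasible} for $(y,r)$ if, for some total order,
\[
z_i\leq G_i(y,z^{\prec i})+r\qquad\text{for all }i\in B .
\]
These are the values the group can reach from zero if its members grow one after another. They form a compact set. Let $\Phi_B(y,r)$ be the maximum of $h_B$ on it. The map $\Phi$ is monotone in $y$.

\begin{theorem}\label{thm:comp}
A gain operator of the form \eqref{eq:comp} satisfies (SG) if and only if there is $\sigma\in\Kinf$ such that for all $y\geq0$ and $r\geq0$
\[
y\leq\Phi(y,r)\quad\Longrightarrow\quad|y|\leq\sigma(r).
\]
\end{theorem}

\begin{proof}
Assume that $\sigma$ exists. Take a rising $r$-path $c$, close it by a descent, and extend it periodically. Let $y_B$ be the maximum of $h_B(c_B(\cdot))$. Fix $B$ and a time $t$ at which this maximum is attained, and put $z=c_B(t)$.

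Every entry increases somewhere in each period. For $i\in B$ let $t_i$ be the supremum of the times before $t$ at which $c_i$ is increasing. Then $c_i$ is non-increasing on $[t_i,t]$. Order $B$ by the times $t_i$, breaking ties arbitrarily. For $j\prec i$ we have $c_j(t_i)\geq z_j$, and therefore
\[
z_i\leq c_i(t_i)\leq G_i\big(h(c(t_i)),c_B(t_i)\big)+r\leq G_i(y,z^{\prec i})+r .
\]
So $z$ is feasible and $y_B\leq\Phi_B(y,r)$. This holds for every $B$. Hence $|h(c(T))|\leq|y|\leq\sigma(r)$, and (SG) follows because $|h|$ is proper and positive definite.

Conversely, assume (SG) and let $y\leq\Phi(y,r)$. Let $s_B$ be a maximizer in the definition of $\Phi_B(y,r)$, so that $h(s)\geq y$. Starting from $s$, treat the groups in turn. Lower the group to zero, and then raise its entries to $s_i+\delta$ in an order for which $s_B$ is feasible. Meanwhile the output of every other group $B'$ is at least $y_{B'}$. Given $r'>r$, continuity shows that this is an $r'$-path for small $\delta>0$. It ends at $s+\delta\one$. Hence $|s|\leq\phi(r)$ and $|y|\leq|h(\phi(r)\one)|$, which has a majorant in $\Kinf$.
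\end{proof}

\begin{example}\label{ex:hub}
A hub, numbered $0$, supplies $k$ units which compete with each other and load the hub. With $a,b>0$ and $0<\theta\leq1$ let
\[
\Gamma_0(s)=a\sum_{j=1}^ks_j,\qquad
\Gamma_j(s)=\Big(bs_0-\theta\sum_{l\neq0,j}s_l\Big)^+,\quad j=1,\dots,k .
\]
Take the groups $\{0\}$ and $\{1,\dots,k\}$, with outputs $y_0=s_0$ and $y_1=s_1+\dots+s_k$. Then $\Phi_0(y,r)=ay_1+r$. For the second group, feasibility means that the partial sums in some order satisfy
\[
S_0=0,\qquad S_j\leq S_{j-1}+(by_0-\theta S_{j-1})^++r .
\]
The right side is non-decreasing and $1$-Lipschitz in $S_{j-1}$. Solving the recursion with equality at $r=0$ gives
\[
\nu by_0\leq\Phi_1(y,r)\leq\nu by_0+kr,\qquad\nu=\frac{1-(1-\theta)^k}{\theta}.
\]
By Theorems~\ref{thm:comp} and~\ref{thm:gain}, all networks with these gains are ISS if and only if
\[
ab\,\frac{1-(1-\theta)^k}{\theta}<1 .
\]
In particular, $ab<\theta$ suffices for every $k$. By contrast, the least monotone majorant of $\Gamma$ is the linear map obtained for $\theta=0$. Its spectral radius is $\sqrt{abk}$, so a monotone small-gain test requires $ab<1/k$.

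Now consider the overlap condition. Suppose that $0\neq s\leq\Gamma(s)$. Then the number $l$ of positive entries among $s_1,\dots,s_k$ is at least one. Adding their inequalities and using $s_0\leq ay_1$ gives $1+\theta(l-1)\leq abl$. The quotient $l/(1+\theta(l-1))$ is non-decreasing in $l$, so $1+\theta(k-1)\leq abk$. Conversely, under this inequality $s=(ak,1,\dots,1)$ satisfies $s\leq\Gamma(s)$. Thus (O) holds exactly when $abk<1+\theta(k-1)$.

For three subsystems ($k=2$) and $\theta=1/2$ the three conditions are
\[
ab<\tfrac12\ \ \text{(monotone majorant)},\qquad
ab<\tfrac23\ \ \text{(exact)},\qquad
ab<\tfrac34\ \ \text{(overlap)}.
\]
For $2/3\leq ab<3/4$ there is therefore a smooth network of three scalar ISS subsystems whose regions of decrease overlap robustly and which is not ISS.
\end{example}

\section{Conclusions}\label{sec:concl}

We have characterized the decrease data that guarantee ISS with a common gain, and shown that they always admit a smooth composite Lyapunov function. The only obstruction is a path that ends above its starting point and is too large for its input. Monotonicity allows such a path to be collapsed to a single point, which explains the form $\Gamma(s)\not\geq s$ of the classical condition.

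The results concern finite networks and Lyapunov gains. Necessity refers to the class of all systems obeying the data, so an individual system may be ISS when the condition fails. We do not know whether the problem of Theorem~\ref{thm:undec} is decidable for $n=3$, $4$ or $5$.

\end{document}
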